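# Dividing by a Hermite density estimate: Limit laws for the kernel embedding linear response

Claude

*Autonomous unpublished manuscript*

**Abstract.** The kernel embedding estimator of linear response, due to Zhang, Harlim and Li, divides by a truncated Hermite expansion of the equilibrium density and retains every sample at which this expansion is positive. We ask what the zeros of the expansion do to the estimate when both are computed from one time series of length $N$. At a fixed truncation order, the estimate equals $\Gamma\log N$ plus an asymptotically $1$-stable fluctuation, where $\Gamma$ is an explicit flux through the zero set. If the order grows like a power of $\log N$ and the weight exponent of the basis satisfies $\beta>\frac12$, the same estimator is $\sqrt N$-consistent and asymptotically normal in every dimension. This requires no threshold, no sample splitting and no positive lower bound on the density. At $\beta=\frac12$, which is the classical Hermite function estimator, $\sqrt N$-consistency can fail even for an Ornstein–Uhlenbeck process.

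## 1 Introduction

The fluctuation–dissipation theorem expresses the response of a stochastic system to a small forcing as an equilibrium correlation. This correlation involves the logarithmic derivative of the equilibrium density $p$, which usually has to be learned from data. Kernel density estimates [2] and learned score functions [4] have both been used for this purpose.

Zhang, Harlim and Li [17] proposed an expansion of order $M$ in the eigenfunctions of a Mehler kernel. These are Hermite polynomials multiplied by a power $W^\beta$ of the Gaussian weight. The expansion is cheap to evaluate, but it changes sign, so they discard the samples where it falls below a threshold $\delta$. They prove consistency as $M\to\infty$ for exact coefficients and fixed $\delta>0$, through a mean-square bound proportional to $\delta^{-2}$. Their selection rule, however, sets $\delta$ equal to the smallest positive value of the expansion on the sample, and so keeps points arbitrarily close to a zero of the denominator. We determine the behavior of the estimator under this rule.

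The closest statistical theory concerns average derivatives. Härdle and Stoker [5] proved asymptotic normality for a kernel plug-in estimator with independent data and a threshold much larger than $N^{-1/4}$. They assume that the discarded region contributes $o(N^{-1/2})$, which already excludes a Gaussian density with a linear regression function. Delyon and Portier [3], and Azaïs, Delyon and Portier [1] for Markov chains, divide by a density estimate on a compact set where $p$ is bounded below. Klyne and Shah [8] allow unbounded supports, using cross-fitting, an additional regression estimate and mean-square convergence of the estimated score. In our problem the estimated score is typically not even integrable.

Small denominators are known to produce heavy tails, for instance near the nodes of a trial function in quantum Monte Carlo [16]. For inverse probability weighting, Ma and Wang [10] obtain stable limits of index in $(1,2)$, under conditions that allow the estimated weights to be linearized. Linearization is unavailable here. The dominant samples lie within $1/N$ of a zero set whose position fluctuates by $N^{-1/2}$, and each sample changes its own denominator by order $1/N$. To our knowledge, no limit law was previously available for an untrimmed estimator whose estimated density vanishes within the range of the data.

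**Outline and main contributions.**

- Section 2 defines the estimator and states the assumptions.
- Section 3 treats a fixed order. Theorem 3.1 gives the logarithmic drift and the stable limit.
- Section 4 treats a growing order. Lemma 4.2 shows that sampling noise keeps the denominator from concentrating near zero. This yields the central limit theorem for $\beta>\frac12$ (Theorem 4.4), which fails at $\beta=\frac12$ (Theorem 4.5).
- Section 5 gives two examples, including the triple-well model of [17], and Section 6 discusses what remains open.

The longer proofs are in the Appendices.

## 2 Preliminaries on the estimator and the time series

### 2.1 The estimator

Let $(X_n)_{n\in\mathbb Z}$ be a stationary Markov chain on $\mathbb R^d$ with marginal density $p$ and transition density $q$, such as an ergodic diffusion sampled with step $\Delta t$. Fix a lag $s\ge1$, a scalar observable $A$ and a forcing field $c$. Each entry of the linear response operator has the form
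$$
k=\mathbb E[A(X_s)B_p(X_0)],\qquad B_p=-\frac{\nabla\cdot(cp)}{p}.
$$
We write $g(x)=\mathbb E[A(X_s)\mid X_0=x]$.

Let $W$ be the standard Gaussian density and $\psi_m$, $m\in\mathbb N^d$, its orthonormal polynomials. For $\beta\ge\frac12$, put
$$
h_m=\psi_mW^{1/2},\qquad w=W^{\beta-1/2},\qquad \Pi_M(x,y)=\sum_{|m|\le M}h_m(x)h_m(y),
$$
where $|m|=\sum m_i$. The $h_m$ form an orthonormal basis of $L^2(dx)$, and $\Pi_M$ also denotes the associated projection. With $f=p/w$, define
$$
f_m=\int fh_m\,dx,\qquad \hat f_m=\frac1N\sum_{n=1}^N\frac{h_m(X_n)}{w(X_n)},\qquad \hat f=\sum_{|m|\le M}\hat f_mh_m .
$$
The exact and empirical kernel embedding estimates of [17] are $p_M=w\,\Pi_Mf$ and $\hat p=w\hat f$. With $N'=N-s$, the response estimator is
$$
\hat k_\delta=\frac1{N'}\sum_{n=1}^{N'}A(X_{n+s})\,B_{\hat p}(X_n)\,\mathbf 1\{\hat p(X_n)>\delta\}.
$$
The selection rule of [17] gives exactly $\hat k:=\hat k_0$.

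We abbreviate averages over $n\le N'$ by $P_N[\cdot]$ and the corresponding stationary integrals by $P[\cdot]$. Inside these brackets, $A$ is evaluated at $X_{n+s}$ and every other function at $X_n$.

### 2.2 Assumptions and tools

Let $\mathcal E(x)=2+|x|^2+|\log p(x)|$. A function is *tempered* if its modulus is at most $C\mathcal E^C$ for some $C$. We assume the following throughout.

**Assumption 1.**

(a) The density $q$ is positive and continuous. Every centered $F\in L^2(p)$ satisfies $\|\mathbb E[F(X_n)\mid X_0]\|_2\le Ce^{-n/C}\|F(X_0)\|_2$.

(b) The density $p$ is positive, $p\le Cw^2$, and $p(x)\le Ce^{-|x|^2/C}$.

(c) The functions $p,A,c,g$ are $C^1$. The functions $A$, $c$, $\nabla\cdot c$, $\nabla\log p$, $\nabla g$ and $\mathbb E[A(X_s)^2\mid X_0=\cdot\,]$ are tempered.

The bound $p\le Cw^2$ is also the one used for the variance estimate in [17].

The symbol $C$ denotes a constant, and $\Lambda$ a deterministic quantity of the form $C(\log N)^C$. Both may change between occurrences. We always take $N$ large, and "w.h.p." means with probability tending to one.

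Let $D_N=\{p\ge N^{-4}\}$. Since $\mathbb P(X_0\notin D_N)\le N^{-2}\int\sqrt p$, all the data lie in $D_N$ w.h.p. On $D_N$ we have $|x|^2\le C\log N$, and tempered functions are bounded by $\Lambda$.

For $F_n=F(X_n,\dots,X_{n+s+1})$, Assumption 1(a) gives geometrically decaying maximal correlations. Hence
$$
\Big\|\sum_{n\le N}(F_n-\mathbb EF_0)\Big\|_2\le C\sqrt N\,\|F_0\|_2, \tag{1}
$$
and the central limit theorem holds whenever $F_0\in L^2$ [7]. The sequence is also geometrically $\alpha$-mixing. If $|F|\le b$, Theorem 2 of [11] therefore gives
$$
\mathbb P\Big(\Big|\sum_{n\le N}(F_n-\mathbb EF_0)\Big|\ge u\Big)\le 2\exp\Big(-\frac{u^2}{C(N\|F_0\|_2^2+b^2+ub\log^2N)}\Big). \tag{2}
$$
The uniform boundedness of the Hermite functions and their derivative recurrence give
$$
\|\partial^\alpha h_m\|_\infty\le C_\alpha(1+|m|)^{|\alpha|/2}. \tag{3}
$$
Finally, a sum of $J$ independent variables with densities bounded by $b$ has a density bounded by $b\sqrt{2/J}$. This follows from theorems of Rogozin and Ball; see [14, Theorem 1.2].

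## 3 Fixed order: a logarithmic drift and a stable law

Write $p_M=QW^\beta$, where $Q$ is a polynomial of degree at most $M$. Let $Z=\{Q=0\}$, and let $\nu=-\nabla Q/|\nabla Q|$ on $Z$.

**Theorem 3.1.** *Fix $M$ and $\beta\ge\frac12$. Suppose that*

(i) *$\nabla Q\ne0$ on $Z$;*

(ii) *either $c$ has compact support, or the homogeneous part of $Q$ of degree $M$ vanishes only at the origin;*

(iii) *the maps $x\mapsto q(x,\cdot)$ and $x\mapsto p(\cdot)q(\cdot,x)$ are locally Lipschitz into $L^1$.*

*Define*
$$
\Gamma=\int_Z g\,(c\cdot\nu)\,p\,dS,\qquad
\Sigma=\int_Z\mathbb E\big[|A(X_s)|\bigm|X_0=z\big]\,|c\cdot\nu|\,p\,dS(z).
$$
*Then there is $\mu\in\mathbb R$ such that, for all $\tau\in\mathbb R$,*
$$
\mathbb E\,e^{i\tau(\hat k-\Gamma\log N)}\longrightarrow\exp\Big(i\mu\tau-\frac\pi2\Sigma|\tau|-i\Gamma\tau\log|\tau|\Big).
$$

See Appendix A for the proof. If $\Sigma>0$, the limit is a nondegenerate $1$-stable law, so the sampling error does not tend to zero. If $\Gamma\neq0$, then $|\hat k|\to\infty$ in probability. Thus one cannot in general send $N\to\infty$ before $M\to\infty$, although this order of limits is valid for the density estimate.

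**Remark 1.** Let $\mathcal R=\mathbb P(p_M(X_0)<0)$, the population version of the rejection probability of [17]. The divergence theorem gives $\Gamma=-\int_{\{Q<0\}}\nabla\cdot(gcp)$. Since $\nabla\cdot(gcp)/p$ is tempered and $\mathcal E(X_0)$ has an exponential moment,
$$
|\Gamma|\le C\mathcal R\log^C(2/\mathcal R),
$$
with $C$ independent of $M$. A small rejection probability therefore makes the drift slow and easy to miss in computations.

## 4 Growing order: a central limit theorem without a threshold

In this section we assume that, for some $\gamma\in(0,1]$ and $K<\infty$,
$$
|f_m|\le Ce^{-|m|^\gamma/C},\qquad C_0(\log N)^{1/\gamma}\le M\le(\log N)^K. \tag{4}
$$
Here $C_0$ is chosen so large that $\sum_{|m|>M}(1+|m|)|f_m|\le N^{-1}$ and $D_N\subset\{|x|^2\le M\}$. Densities in the Mehler spaces $\mathcal H_{\beta,\rho}$ of [17] satisfy the first condition with $\gamma=1$. Smaller values of $\gamma$ admit non-analytic densities.

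Put $e_m=\hat f_m\mathbf 1_{|m|\le M}-f_m$. For $|m|\le M$, the bounds (1) and $p\le Cw^2$ give $\|e_m\|_2\le CN^{-1/2}$. Hence
$$
\sum_m(1+|m|)\,\|e_m\|_2\le\Lambda N^{-1/2}. \tag{5}
$$
By (3) and Markov's inequality, there is $K_1>0$ such that, w.h.p.,
$$
\|\hat f-f\|_{C^2(\mathbb R^d)}\le\varepsilon:=N^{-1/2}(\log N)^{K_1}. \tag{6}
$$
All zeros of $\hat p$ then lie in the tail region $T=\{f<3\varepsilon\}$. We write $\pi_T=\int_Tp$.

### 4.1 Anti-concentration of the denominator

We have $\hat f(x)=N^{-1}\sum_j\kappa_x(X_j)$, where $\kappa_x(y)=\Pi_M(x,y)/w(y)$. The first lemma says that samples near the origin affect $\hat f(x)$ even when $x$ is far away.

**Lemma 4.1.** *For large $M$ and $1\le|x|\le\sqrt M$, there are an axis-parallel cube $S_x\subset[-1,1]^d$ of side at least $M^{-C}$ and an index $i$ such that $|\partial_i\kappa_x|\ge M^{-C}$ on $S_x$.*

See Appendix B for the proof. Many samples visit $S_x$, and their combined effect spreads the law of $\hat f(x)$ over the scale $N^{-1/2}$.

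**Lemma 4.2.** *There are events $\Omega_N$ with $\mathbb P(\Omega_N)\to1$ such that, for all $n\le N$, $u\ge N^{-2}$ and $1\le|x|\le\sqrt M$,*
$$
\mathbb P\big(\Omega_N,\ |\hat f(x)|\le u\bigm|X_n\big)\le\Lambda\sqrt N\,u .
$$
*Here $x$ may be deterministic or equal to $X_n$.*

*Proof.* Given $X_{j-1}$ and $X_{j+1}$, the density of $X_j$ is proportional to $q(X_{j-1},\cdot)q(\cdot,X_{j+1})$. Call $j$ *good* if this density is at least $\eta_0$ on $[-1,1]^d$. Since $q$ is positive and continuous, we can fix $\eta_0>0$ so that $j$ is good with probability at least $\frac12$. Let $\Omega_N$ be the event that $\{1,\dots,N\}$ contains at least $N/5$ good indices of each parity. Chebyshev's inequality gives $\mathbb P(\Omega_N)\to1$.

Condition on all $X_j$ with $j\equiv n\pmod 2$. This fixes $x$, makes the remaining variables independent, and determines which of their indices are good. We may suppose that at least $N/5$ are good.

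As in Nummelin's splitting [13], generate each of these good variables by tossing a coin with success probability $\eta_0|S_x|\ge1/\Lambda$. On success, draw the variable uniformly from $S_x$; otherwise, draw it from the residual law. There are at least $N/\Lambda$ successes, except with probability $e^{-N/\Lambda}$.

If $Y$ is uniform on $S_x$, Lemma 4.1 shows that $\kappa_x(Y)$ has density at most $\Lambda$. Condition further on the coins and on all variables other than the successes. By the density bound for sums, $N\hat f(x)$ has density at most $\Lambda/\sqrt N$. This proves the claim, since $e^{-N/\Lambda}\le\sqrt N u$. ∎

**Lemma 4.3.** *For $u\ge N^{-2}$,*
$$
\mathbb P\Big(\min_{n:\,X_n\in T}|\hat f(X_n)|\le u\Big)\le\Lambda N^{3/2}\pi_T\,u+o(1).
$$
*Moreover, w.h.p.,*
$$
\frac1N\sum_{n:\,X_n\in T}\Big(1+\frac{\varepsilon}{|\hat f(X_n)|}\Big)\le\Lambda\pi_T .
$$

*Proof.* We have $T\cap D_N\subset\{1\le|x|\le\sqrt M\}$, so the first claim follows from Lemma 4.2 and a union bound. In particular, all the denominators exceed $N^{-2}$ w.h.p. On $\{X_n\in T\cap D_N\}$,
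$$
\mathbb E\Big[\frac{\mathbf 1_{\Omega_N}}{\max(|\hat f(X_n)|,N^{-2})}\Bigm|X_n\Big]\le1+\int_{N^{-2}}^1\frac{\Lambda\sqrt N\,u}{u^2}\,du\le\Lambda\sqrt N .
$$
Multiply by $\varepsilon$, sum over $n$, and apply Markov's inequality with an extra factor $\log N$. ∎

### 4.2 Asymptotic normality for $\beta>\frac12$

**Theorem 4.4.** *Let $\beta>\frac12$. Assume (4), and suppose that $\log\mathcal E(x)=o(|x|^2)$ as $|x|\to\infty$. Put*
$$
\zeta_n=B_p(X_n)\big(A(X_{n+s})-g(X_n)\big)+c(X_n)\cdot\nabla g(X_n)-k .
$$
*Then, for every $\eta>0$,*
$$
\sup_{0\le\delta\le N^{-1/2-\eta}}\Big|\hat k_\delta-k-\frac1{N'}\sum_{n\le N'}\zeta_n\Big|=o_{\mathbb P}(N^{-1/2}).
$$
*In particular, $\sqrt N(\hat k-k)$ converges in law to $\mathcal N(0,\sigma^2)$, where $\sigma^2=\sum_{n\in\mathbb Z}\mathbb E[\zeta_0\zeta_n]$.*

The tail condition is mild. It holds, for example, whenever $p(x)\ge\exp(-Ce^{C|x|})$.

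*Proof.* Call a term *negligible* if it is $o_{\mathbb P}(N^{-1/2})$.

*Step 1: the effect of the weight.* We claim that, for every tempered $F\ge0$ and every $L$,
$$
\int F\,w\,\min(1,\varepsilon/f)\,dx=O\big((\log N)^{-L}\big). \tag{7}
$$
Since $\beta>\frac12$, the weight $w$ is a decaying Gaussian, and the tail condition gives $Fw\le Cw^{1/2}$. The set $\{f\ge N^{-1/4}\}$ therefore contributes at most $C\varepsilon N^{1/4}$. On its complement, $p\le f<N^{-1/4}$, so $\mathcal E\ge\frac14\log N$. By the tail condition, $|x|^2/\log\log N\to\infty$ uniformly there. Integrating $w^{1/2}$ proves (7).

In particular,
$$
\pi_T\le3\varepsilon\int_Tw\le9\varepsilon\int w\min(1,\varepsilon/f),
$$
so $\Lambda\pi_T$ is negligible for every $\Lambda$.

*Step 2: the samples near the zeros.* Let $\chi=\chi_0(f/\varepsilon)$, where $\chi_0$ is smooth and nondecreasing, equals $0$ on $(-\infty,2]$, and equals $1$ on $[3,\infty)$. Since $f\le Cw$, the function $\chi$ has compact support.

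Suppose that (6) holds. On $T\cap D_N$ we have $|\nabla\hat f|\le f|\nabla\log f|+C\varepsilon\le\Lambda\varepsilon$, and hence $|B_{\hat p}|\le\Lambda(1+\varepsilon/|\hat f|)$. By Lemma 4.3, the samples in $T$ make a negligible contribution, even in absolute value.

On $D_N\setminus T$ we have $\hat p\ge2p/3$ and $|B_{\hat p}|\le\Lambda$. A sample there can be discarded only if $p\le2N^{-1/2-\eta}$. The expected proportion of such samples is at most $2N^{-1/2-\eta}|D_N|$. Thus, uniformly in $\delta$,
$$
\hat k_\delta=P_N[A\chi B_{\hat p}]+o_{\mathbb P}(N^{-1/2}).
$$

*Step 3: linearization.* Let $r=(\hat f-f)/f$. On $D_N\cap\operatorname{supp}\chi$, (6) gives $|r|\le\varepsilon/f\le\frac12$ and $|\nabla r|\le\Lambda\varepsilon/f$. Therefore
$$
B_{\hat p}=B_p-\frac{c\cdot\nabla r}{1+r}=B_p-c\cdot\nabla r+O(\Lambda\varepsilon^2/f^2).
$$
The remainder is negligible by (7), because $P[\chi\varepsilon^2/f^2]=\varepsilon\int\chi w\,\varepsilon/f$. Also, $P_N[A(1-\chi)B_p]=O_{\mathbb P}(\Lambda\pi_T)$. Hence
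$$
\hat k_\delta=P_N[AB_p]-P_N[A\chi\,c\cdot\nabla r]+o_{\mathbb P}(N^{-1/2}). \tag{8}
$$

Write $A\chi\,c\cdot\nabla r=\sum_me_mG_m$, where $G_m=A\chi\,c\cdot\nabla(h_m/f)$ is a deterministic function. By (3) and (7), for some tempered $F$,
$$
\|G_m\|_2^2\le(1+|m|)\int F\chi\,w/f\le(1+|m|)/\varepsilon .
$$
The Cauchy–Schwarz inequality, (1) and (5) give
$$
\mathbb E\Big|\sum_me_m(P_N-P)[G_m]\Big|\le\Lambda N^{-3/4}.
$$
We may therefore replace $P_N$ by $P$ in the second term of (8).

*Step 4: the linear term.* Let $\varphi=\nabla\cdot(gcp)/p=c\cdot\nabla g-gB_p$. This function is tempered and has mean zero. Integration by parts gives
$$
-P[A\chi\,c\cdot\nabla r]=\int(\chi\varphi+g\,c\cdot\nabla\chi)(\hat p-p)\,dx .
$$
We have $1-\chi\le\mathbf 1_T$, $|\nabla\chi|\le C\mathbf 1_T|\nabla\log f|$ and $|\hat p-p|\le\varepsilon w$. By (7), the integral differs negligibly from
$$
\int\varphi\,(\hat p-p)=\sum_me_m\langle w\varphi,h_m\rangle .
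$$
Since $w\varphi\in L^2(dx)$, the terms with $|m|>M$ contribute $O(N^{-1})$. The remaining terms sum to the centered sample mean of $\varphi_M=w^{-1}\Pi_M(w\varphi)$. Finally,
$$
\|\varphi_M-\varphi\|_{L^2(p)}\le C\,\|\Pi_M(w\varphi)-w\varphi\|_{L^2(dx)}\to0 .
$$
By (1), this centered sample mean differs negligibly from $P_N[\varphi]$. Thus $\hat k_\delta=P_N[AB_p+\varphi]+o_{\mathbb P}(N^{-1/2})$, which is the stated expansion. The central limit theorem of Section 2.2 completes the proof. ∎

**Remark 2.** The function $\zeta_n$ has the form of the efficient influence function for an average derivative with independent observations [12]. The estimator attains it without estimating $g$. We make no claim of efficiency within the Markov model.

### 4.3 Failure at $\beta=\frac12$

Step 1 above uses the decay of $w$. The next result shows that this dependence is real. Consider the Ornstein–Uhlenbeck process
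$$
dX=-X\,dt+dU_t,\qquad p(x)=\pi^{-1/2}e^{-x^2},\qquad c=1, \tag{9}
$$
where $U_t$ is a standard Wiener process. For polynomial $A$ and $\frac12\le\beta\le\frac32$, Assumption 1 and the tail condition hold. Since $f$ is Gaussian, its coefficients satisfy (4) with $\gamma=1$.

**Theorem 4.5.** *Consider (9) with $\beta=\frac12$ and $(\log N)^2\le M\le(\log N)^K$. There is $j_0=j_0(K)$ such that, for $A(x)=x^j$ with $j\ge j_0$ and for any deterministic sequence $b_N$,*
$$
\sqrt N\,|\hat k-b_N|\to\infty\quad\text{in probability.}
$$

See Appendix C for the proof. For the same process, observable and order, Theorem 4.4 applies to every $\beta\in(\frac12,\frac32]$.

## 5 Examples

### 5.1 An Ornstein–Uhlenbeck process

Take (9) with $\beta=1$, $A(x)=x$ and $s=1$. Put $a=e^{-\Delta t}$, so that $g(x)=ax$ and $k=a$.

For $M=2$ we find $Q(x)=(5-x^2)/4$. Theorem 3.1 applies and gives
$$
\frac{\hat k}{\log N}\to\Gamma=2\sqrt{5/\pi}\;e^{-5}\,a\approx0.017\,a\quad\text{in probability.}
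$$

For $M$ as in (4), the variables $\zeta_n=2X_n(X_{n+1}-aX_n)$ are martingale differences, and $\sigma^2=1-a^2$. The Monte Carlo average that uses the true density is $P_N[AB_p]$. By Wick's formula, its asymptotic variance is
$$
\sum_{n\in\mathbb Z}\big(a^{2|n|}+a^{|n+1|+|n-1|}\big)=\frac{1+4a^2-a^4}{1-a^2}.
$$
This exceeds $\sigma^2$ by a factor asymptotic to $\Delta t^{-2}$ as $\Delta t\to0$. Estimated weights are known to outperform true ones in other problems [3, 6]. Here the gain survives the zeros of the estimate.

### 5.2 A gradient system with a triple-well potential

The first experiment in [17] uses $\beta=1$, linear observables, constant forcing, and a gradient system on $\mathbb R^2$ with
$$
p(x)\propto\exp\big(-\tfrac8{15}|x-x_0|^2+v(x)\big).
$$
Here $v$ is compactly supported and belongs to the Gevrey class of order $2$. This density is not analytic, so it lies in no Mehler space. Theorem 4.4 nevertheless applies.

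The drift is smooth with bounded derivatives, and $p$ is a bounded perturbation of a Gaussian, so the system has a spectral gap. These facts give Assumption 1(a) and (c). Since $\frac8{15}>\frac12$, we have $p\le CW=Cw^2$, which gives (b). The tail condition is immediate. Finally, $f$ is the sum of a Gaussian and a compactly supported Gevrey function of order $2$. It therefore lies in the Gelfand–Shilov space $S^2_2$, whose elements have Hermite coefficients $O(e^{-|m|^{1/4}/C})$ [9]. Thus the untrimmed estimator is asymptotically normal for $C_0(\log N)^4\le M\le(\log N)^K$.

## 6 Summary and discussion

The zeros of the density estimate have two sources. At fixed order they come from truncation, occur where $p$ is of order one, and cause a logarithmic drift with stable fluctuations. At the orders in (4), truncation is negligible and the zeros come from sampling noise. They then lie where $p\lesssim N^{-1/2}w$, up to logarithmic factors. Any Gaussian decay of $w$ makes their contribution negligible, while $w=1$ need not.

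We have not determined the limit law at $\beta=\frac12$ or the least exponent $j_0$ in Theorem 4.5. The transition between fixed and logarithmic order also remains open. A treatment of Laguerre bases would require an analogue of Lemma 4.1.

## Appendix A. Proof of Theorem 3.1

The idea is to round the samples near $Z$ to a fine grid. The rounded data determine the coefficients to within $o(1/N)$, while the positions inside the cells remain almost independent and uniform.

Write $Q_\theta=\sum_{|m|\le M}\theta_m\psi_m$, $\theta_0=(f_m)$ and $\hat\theta=(\hat f_m)$. Put
$$
b_\theta=\Big(B_{W^\beta}-\frac{c\cdot\nabla Q_\theta}{Q_\theta}\Big)\mathbf 1\{Q_\theta>0\},\qquad
\Theta=\{|\theta-\theta_0|\le N^{-1/2}\log N\}.
$$
Then $\hat k=P_N[Ab_{\hat\theta}]$, and $\hat\theta-\theta_0=O_{\mathbb P}(N^{-1/2})$ by (1).

Let $\mathcal K=[-R,R]^d$ with $R$ a large integer. In the first case of (ii), choose it to contain $\operatorname{supp}c$ in its interior. In the second, choose it so that $|Q_\theta(x)|\ge|x|^M/C$ outside its interior for all $\theta$ near $\theta_0$.

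Define $\rho_\theta=\min(1,|Q_\theta|)$ on $\mathcal K$, and $\rho_\theta=1$ elsewhere. For $\theta,\theta'$ near $\theta_0$, we have on $D_N$
$$
|b_\theta|\le\frac\Lambda{\rho_\theta},\qquad
|b_\theta-b_{\theta'}|\le\frac{\Lambda|\theta-\theta'|}{\rho_\theta^2}\quad\text{if }|\theta-\theta'|\le\rho_\theta/C. \tag{10}
$$
By (i) and compactness, every axis-parallel cube $S\subset\mathcal K$ of side $a$ satisfies
$$
|S\cap\{\rho_\theta\le u\}|\le Cua^{d-1}\qquad(u>0). \tag{11}
$$

**Step 1: resampling.** Partition $\mathcal K$ into cells of side $\ell=1/\lceil N^{3/4}\rceil$. Let $\mathcal T$ be the union of the cells that meet $\{|Q|\le N^{-1/2}\log^2N\}$. Then $|\mathcal T|\le\Lambda N^{-1/2}$, and $\rho_\theta\ge N^{-1/2}$ outside $\mathcal T$ for $\theta\in\Theta$.

For $x\in\mathcal T$, let $\bar x$ be the center of its cell and let $x^*$ be uniform in that cell. For $x\notin\mathcal T$, put $\bar x=x^*=x$. Apply this to each $X_n$, with independent randomizations.

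In the joint density of $(X_0,\dots,X_{N+1})$, the coordinate $x_n$ enters through $p(x_{n-1})q(x_{n-1},x_n)q(x_n,x_{n+1})$. The remaining factor is the conditional density of the other coordinates given $x_{n\pm1}$. By (iii), resampling one coordinate changes the joint density by at most $C\ell|\mathcal T|$ in $L^1$. Resampling is an $L^1$ contraction, so a telescoping sum bounds the total variation distance between $(X_n)_{n\le N}$ and $(X_n^*)_{n\le N}$ by
$$
CN\ell|\mathcal T|\le\Lambda N^{-1/4}.
$$
It suffices to study the estimator computed from $X^*$.

Let $\theta^*$ and $\bar\theta$ be the coefficients computed from $X^*$ and $\bar X$. W.h.p., at most $\Lambda\sqrt N$ samples lie in $\mathcal T$. Hence, w.h.p., $\hat\theta$, $\theta^*$ and $\bar\theta$ are within $\Lambda N^{-5/4}$ of one another, and $\bar\theta\in\Theta$.

**Step 2: freezing the coefficients.** W.h.p.,
$$
\#\{n\le N:\rho_\theta(\bar X_n)\le u\}\le CNu\qquad\text{for all }\theta\in\Theta,\ u\ge\ell. \tag{12}
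$$
Indeed, for fixed $\theta$ and $u$, (11) and (2) bound the failure probability by $2e^{-N\ell/\Lambda}$. A union bound over dyadic $u$ and an $\ell$-net of $\Theta$ gives (12).

When (12) holds and $\bar\theta\in\Theta$, we obtain
$$
\sum_n\mathbb P\big(\rho_{\bar\theta}(X_n^*)\le u\bigm|\bar X\big)\le CNu\qquad\text{for all }u>0 .
$$
For $u\ge\ell$ this follows directly from (12). For $u<\ell$, at most $CN\ell$ indices contribute. Their samples lie in $\mathcal T$, and each contributes at most $Cu/\ell$ by (11).

Consequently, w.h.p.,
$$
\min_n\rho_{\bar\theta}(X_n^*)\ge N^{-9/8},\qquad \sum_n\frac1{\rho_{\bar\theta}(X_n^*)}\le N\log^2N.
$$
By (10), replacing $\theta^*$ by $\bar\theta$ changes the estimator by at most $\Lambda N^{-5/4+9/8}$. Replacing $A(X_{n+s}^*)$ by $A(\bar X_{n+s})$ changes it by at most $\Lambda\ell$. We are left with
$$
S_N=\frac1{N'}\sum_{n\le N'}A(\bar X_{n+s})\,b_{\bar\theta}(X_n^*),
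$$
whose terms are independent given $\bar X$.

**Step 3: the conditional characteristic function.** Fix $\tau\neq0$ and define
$$
H_\theta(x,y)=\mathbf 1_{D_N}(x)\mathbf 1_{D_N}(y)\;\mathbb E\big[e^{i\tau A(\bar y)b_\theta(x^*)/N'}-1\big].
$$
W.h.p., $\mathbb E[e^{i\tau S_N}\mid\bar X]=\prod_n\big(1+H_{\bar\theta}(X_n,X_{n+s})\big)$. By (10) and (11),
$$
|H_\theta(x,y)|\le\mathbb E\min\Big(2,\frac{\Lambda}{N\rho_\theta(x^*)}\Big)\le\frac{\Lambda}{N(\ell+\rho_\theta(\bar x))}.
$$
Thus $|H_\theta|\le\Lambda N^{-1/4}$ and $\mathbb E|H_\theta(X_0,X_s)|^2\le\Lambda N^{-5/4}$. By (12), also $\sum_n|H_{\bar\theta}|^2\le\Lambda N^{-1/4}$ w.h.p.

Put $\Phi_N(\theta)=N'\,\mathbb EH_\theta(X_0,X_s)$. Applying (2) to real and imaginary parts gives
$$
\mathbb P\Big(\Big|\sum_nH_\theta(X_n,X_{n+s})-\Phi_N(\theta)\Big|>N^{-1/10}\Big)\le4e^{-N^{1/20}/\Lambda}.
$$
If $|\theta-\theta'|\le N^{-9}$, then $|H_\theta-H_{\theta'}|\le N^{-2}$. To see this, use (11) on the event $\rho_\theta(x^*)\le N^{-3}$ and (10) on its complement. A union bound over an $N^{-9}$-net makes the approximation uniform on $\Theta$. Hence
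$$
\mathbb E[e^{i\tau S_N}\mid\bar X]=\exp\big(\Phi_N(\bar\theta)+o_{\mathbb P}(1)\big). \tag{13}
$$

**Step 4: removing the grid.** We make three changes in $\Phi_N$.

- Replacing $A(\bar X_s)$ by $A(X_s)$ costs at most $N\,\mathbb E\min\big(2,\Lambda\ell/(N\rho_\theta(X_0^*))\big)\le\Lambda\ell$.
- By (iii), replacing the law of $(X_0^*,X_s)$ by that of $(X_0,X_s)$ costs at most $CN\ell\int_{\mathcal T}\min\big(2,\Lambda/(N\rho_\theta)\big)\le\Lambda\ell$.
- Removing the indicators of $D_N$ costs $O(1/N)$.

Thus, uniformly on $\Theta$,
$$
\Phi_N(\theta)=N'\int G\Big(x,\frac{\tau b_\theta(x)}{N'}\Big)dx+o(1),\qquad
G(x,t)=p(x)\,\mathbb E\big[e^{itA(X_s)}-1\bigm|X_0=x\big].
$$
For $x,x'$ in a compact set, $|G(x,t)|\le C\min(1,|t|)$ and
$$
|G(x,t)-G(x',t')|\le C|t-t'|+C|t|\,|x-x'|^{1/2}. \tag{14}
$$
The last term comes from (iii), the Cauchy–Schwarz inequality and the conditional second moment of $A(X_s)$.

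**Step 5: the integral near $Z$.** Let $\theta=\theta_N\in\Theta$ be any sequence, and fix a small $u_0>0$. By dominated convergence, the region $\{Q_\theta\ge u_0\}$ contributes $i\tau\mu_1+o(1)$. Here and below, the $\mu_i$ are real and depend neither on $\tau$ nor on the sequence.

For $z\in Z\cap\mathcal K$ and $0<u<u_0$, let $x=x_\theta(z,u)$ be the nearby point on the normal line through $z$ at which $Q_\theta(x)=u$. By the implicit function theorem, these are coordinates depending smoothly on $\theta$, and they cover $\{0<Q_\theta<u_0\}\cap\operatorname{supp}c$. Let $J_\theta$ be their Jacobian. With $\epsilon=u+|\theta-\theta_0|$ and $\omega=-c\cdot\nabla Q$,
$$
x=z+O(\epsilon),\qquad J_\theta=\frac1{|\nabla Q(z)|}+O(\epsilon),\qquad b_\theta(x)=\frac{\omega(z)+O(\epsilon)}u .
$$
By (14), the difference
$$
N'G\Big(x,\frac{\tau b_\theta(x)}{N'}\Big)J_\theta-\frac{N'}{|\nabla Q(z)|}\,G\Big(z,\frac{\tau\omega(z)}{N'u}\Big) \tag{15}
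$$
has modulus at most $C\min(N,\epsilon^{1/2}/u)$. Its integral over $u<|\theta-\theta_0|$ is $O(|\theta-\theta_0|^{1/2}\log N)=o(1)$. Elsewhere it is dominated by $Cu^{-1/2}$ and converges pointwise to $i\tau$ times a fixed real function. Its integral is therefore $i\tau\mu_2+o(1)$.

To integrate the second term of (15), substitute $v=|y|/(N'u)$ to obtain, for real $y$,
$$
N'\int_0^{u_0}\big(e^{iy/(N'u)}-1\big)du=-\frac\pi2|y|+iy\Big(\log\frac{N'u_0}{|y|}+1-\gamma_E\Big)+O(y^2/N),
$$
where $\gamma_E$ is Euler's constant. Take $y=\tau A(X_s)\omega(z)$, average given $X_0=z$, and integrate against $p\,dS/|\nabla Q|$. Since $\omega/|\nabla Q|=c\cdot\nu$, the result is
$$
-\frac\pi2\Sigma|\tau|+i\Gamma\tau(\log N-\log|\tau|)+i\tau\mu_3+o(1).
$$
The sequence $\theta_N$ was arbitrary, so this expansion of $\Phi_N$ is uniform on $\Theta$. Inserting it in (13) and using bounded convergence proves the theorem, with $\mu=\mu_1+\mu_2+\mu_3$. ∎

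## Appendix B. Proof of Lemma 4.1

By (3), $\|\kappa_x\|_{C^3([-1,1]^d)}\le M^C$. By Taylor's formula, it therefore suffices to prove
$$
|\nabla\kappa_x(0)|+|\Delta\kappa_x(0)|\ge M^{-C}. \tag{16}
$$
Put $r=|x|$, $\xi=r^2/2$, $\alpha=d/2$ and $n=\lfloor M/2\rfloor$. In terms of Laguerre polynomials, define
$$
\mathcal L_j^a=(2\pi)^{-d/2}e^{-\xi/2}L_j^a(\xi),\qquad U=\mathcal L_n^\alpha,\qquad V=\mathcal L_{n-1}^{\alpha+1}.
$$
The standard recurrences [15, §5.1] give
$$
\mathcal L_n^{\alpha+1}=U+V,\qquad \xi\mathcal L_{n-1}^{\alpha+2}=(\alpha+1)V-nU,\qquad U'(r)=-r(V+U/2).
$$
Mehler's formula reads
$$
\sum_{M\ge0}t^M\Pi_M(x,y)=\frac{1+t}{(2\pi)^{d/2}(1-t^2)^{\alpha+1}}\exp\Big(-\frac{(1+t^2)(|x|^2+|y|^2)-4t\,x\cdot y}{4(1-t^2)}\Big).
$$
Differentiate at $y=0$ and compare with $\sum_jL_j^a(\xi)z^j=(1-z)^{-a-1}e^{-\xi z/(1-z)}$, where $z=t^2$. We find $\Pi_M(x,0)=U$ and
$$
\nabla_y\Pi_M(x,0)=\begin{cases}xV,&M\text{ even},\\ x(U+V),&M\text{ odd},\end{cases}
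$$
$$
\Delta_y\Pi_M(x,0)=2\xi\mathcal L_{n-1}^{\alpha+2}-\alpha\big(\mathcal L_n^{\alpha+1}+\mathcal L_{n-1}^{\alpha+1}\big)=2V-(2n+\alpha)U .
$$
Since $\nabla w(0)=0$, it follows that $w(0)\nabla\kappa_x(0)=\nabla_y\Pi_M(x,0)$ and
$$
w(0)\Delta\kappa_x(0)=2V-\big(2n+\alpha-d(\beta-\tfrac12)\big)U .
$$
For $r\ge1$ and large $M$, the left side of (16) is therefore at least $(|U|+|V|)/C$.

It remains to show that $U$ and $V$ are not both small. The Laguerre equation becomes
$$
U''+\frac{d+1}rU'+\omega U=0,\qquad \omega(r)=2n+\alpha+1-r^2/4 .
$$
On $(0,\sqrt M]$ we have $\omega\ge3M/4$ and $|\omega'|\le\omega/r$. The energy $E=U'^2+\omega U^2$ thus satisfies
$$
E'=-\frac{2(d+1)}rU'^2+\omega'U^2\ge-\frac{2(d+1)}rE,
$$
so $r^{2d+2}E$ is nondecreasing. Since $U(0)\ge(2\pi)^{-d/2}$ and $|U'|\le M^C$, we have $E(r_0)\ge1/C$ at some $r_0=M^{-C}$. Hence $E\ge M^{-C}$ on $[1,\sqrt M]$. On that interval $E\le CM(|U|+|V|)^2$, and (16) follows. ∎

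## Appendix C. Proof of Theorem 4.5

We find a sample so close to a zero of $\hat p$ that its position alone prevents $\hat k$ from concentrating. Here $w=1$, $\hat f=\hat p$ and $\pi_T\le\Lambda N^{-1/2}$. The quantities $\Lambda$ do not depend on $j$; those that do are written $\Lambda_j$.

**Step 1: bounds on all denominators.** On $D_N\setminus T$, (6) gives $\hat p\ge2\varepsilon$ and $|\hat p'/\hat p|\le\Lambda$. On $D_N\cap T$, it gives $|\hat p'|\le\Lambda\varepsilon$. Together with Lemma 4.3, this shows that w.h.p.
$$
\min_m|\hat p(X_m)|\ge N^{-9/8},\qquad
\max_m\Big|\frac{\hat p'}{\hat p}\Big|(X_m)\le\Lambda N^{5/8},\qquad
\sum_m\Big(\frac1{|\hat p|}+\frac{|\hat p'|}{\hat p^2}\Big)(X_m)\le\Lambda N^{13/8}. \tag{17}
$$

**Step 2: a simple zero.** For a constant $L>0$, define $x_N>0$ by $p(x_N)=N^{-1/2}(\log N)^{-L}$. Then $x_N^2\sim\frac12\log N$. Let $J$ and $J^+$ be the intervals centered at $x_N$ with radii $1/x_N$ and $2/x_N$. On $J^+$, the density $p$ is comparable to $p(x_N)$, and (6) gives
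$$
|\hat p'|+|\hat p''|\le\Lambda N^{-1/2}. \tag{18}
$$
Let $\phi(x)=\phi_0(x_N(x-x_N))$, where $0\le\phi_0\le1$ is smooth, is supported in $[-1,1]$, and equals $1$ near $0$. By Lemma 4.2, $|\hat p(x_N)|\ge N^{-1/2}/\Lambda$ w.h.p. With (18), this gives
$$
\int|\hat p|\phi\ge N^{-1/2}/\Lambda,
$$
where $\Lambda$ does not depend on $L$.

On the other hand, $\int\hat p\,\phi=N^{-1}\sum_n(\Pi_M\phi)(X_n)$. Its mean is $\int p_M\phi=O(p(x_N))$. By (1), its standard deviation is at most
$$
CN^{-1/2}\big(\|\phi\|_{L^2(p)}+\|\phi-\Pi_M\phi\|_{L^2(dx)}\big).
$$
The first norm is $O(N^{-1/4})$. Since $(-\partial^2+x^2/4)h_m=(m+\frac12)h_m$, the second is at most $C_i(x_N^2/M)^i=O((\log N)^{-i})$ for every $i$. Thus $\int\hat p\,\phi=O_{\mathbb P}(p(x_N))$. Fixing $L$ large, we conclude that $\hat p$ changes sign in $J$ w.h.p.

Suppose that a zero $z\in J$ has $|\hat p'(z)|\le\eta N^{-1/2}$. By (18), $|\hat p|\le\Lambda\eta^2N^{-1/2}$ at the nearest point of a grid of mesh $\eta$ in $J$. By Lemma 4.2 and a union bound, this has probability at most $\Lambda\eta+o(1)$. Take $\eta$ to be a sufficiently large negative power of $\log N$. Then, w.h.p., there is a zero $z\in J$ with $|\hat p'(z)|\ge N^{-1/2}/\Lambda$.

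**Step 3: a sample next to the zero.** Let $I\subset J^+$ be an interval of length $N^{-1/2}(\log N)^{L+5}$. The expected number of $n\le N'$ with $X_n\in I$ and $X_{n+s}\ge e^{-s\Delta t}X_n$ is at least $\log^4N$. By (2) and a union bound over a grid of such intervals, w.h.p. every subinterval of $J^+$ of twice this length contains such a sample.

Apply this next to $z$, on the side where $\hat p>0$. W.h.p., some $n\le N'$ satisfies
$$
X_n\in J^+,\qquad X_{n+s}\ge x_N/C,\qquad 0<\hat p(X_n)\le\Lambda/N,\qquad |\hat p'(X_n)|\ge N^{-1/2}/\Lambda. \tag{19}
$$
Let $\mathcal G_n$ be the event that the data lie in $D_N$ and that (17)–(19) hold.

**Step 4: moving that sample.** Fix all coordinates except $X_n=x$, and suppose that the corresponding section of $\mathcal G_n$ is nonempty. Let $F(x)$ and $F_1(x)$ be the resulting values of $\hat p(X_n)$ and $\hat p'(X_n)$. The sample $x$ enters $\hat p$ only through $\Pi_M(\cdot,x)/N$. By (3) and (18), on $J^+$,
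$$
|F'-F_1|\le\Lambda/N,\qquad |F''|+|F_1'|\le\Lambda N^{-1/2}.
$$
Split $J^+$ into $\Lambda$ short intervals. If they are short enough, then on each one that meets the section, $F'$ and $F_1$ have the same sign and modulus at least $N^{-1/2}/\Lambda$. Within such an interval, the constraint $0<F\le\Lambda/N$ from (19) defines a subinterval $I$ of length at most $\Lambda N^{-1/2}$.

For $m\ne n$, the values $\hat p(X_m)$ and $\hat p'(X_m)$ have $x$-derivatives of size at most $\Lambda/N$. They therefore vary by at most $\Lambda N^{-3/2}$ over $I$. No indicator changes, and for these indices (17) persists on $I$ up to constant factors. The total $x$-derivative of their terms in $\hat k$ has modulus at most
$$
\Lambda_jN^{-2}N^{13/8}+\Lambda_jN^{-1}N^{5/8}\le\Lambda_jN^{-3/8}.
$$
The second summand accounts for the factor $A(X_n)$ in the term $m=n-s$.

The $n$th term has derivative
$$
\frac{A(X_{n+s})}{N'}\cdot\frac{F_1F'-F_1'F}{F^2}\ge\frac{a_N}{\Lambda},\qquad a_N=(x_N/C)^j .
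$$
Hence $\partial_x\hat k\ge a_N/\Lambda$ on each $I$. The part of the section where $|\hat k-b_N|\le\lambda$ therefore has Lebesgue measure at most $\Lambda\lambda/a_N$.

By reversibility, $(X_{n-1},X_n,X_{n+1})$ has density $p(x)q(x,y)q(x,y')$ at $(y,x,y')$. Since $q$ is Gaussian and $|J^+|\le1$,
$$
\mathbb P\big(\mathcal G_n,\ |\hat k-b_N|\le\lambda\big)\le\frac{\Lambda\lambda}{a_N}\iint\sup_{x\in J^+}p(x)q(x,y)q(x,y')\,dy\,dy'\le\frac{\Lambda\lambda}{a_N\sqrt N}.
$$
Sum over $n$ and take $\lambda=N^{-1/2}\log N$. This gives
$$
\mathbb P\big(\sqrt N\,|\hat k-b_N|\le\log N\big)\le\Lambda/a_N+o(1).
$$
Since $a_N$ is of order $(\log N)^{j/2}$, the right side tends to zero once $j$ is large enough. ∎
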